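# Non-Bayesian social learning without a constant flow of information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012) showed that agents who average their Bayesian posteriors with their neighbors' beliefs learn the true state from i.i.d. signals. We keep their updating rule, their finite state space and their assumptions on the network and the priors. We ask how much information is needed when correctly specified signal structures change over time. Suppose that each false state is tested by an agent whose nonrandom signal structure separates a fixed set of at most $M$ states from the truth, by at least $\epsilon_t$ in total variation in period $t$, and is silent about the other states. Then everyone learns, however contemporaneous signals are correlated, provided that $\sum_t(\epsilon_t\epsilon_{t+1}\cdots\epsilon_{t+M-1})^2=\infty$. This condition is sharp. For every $M$ and every sequence of small precisions that violates it, there is such a society in which almost surely nobody learns, although a Bayesian would need only $\sum_t\epsilon_t^2=\infty$. The gap is due to correlation. If the agents' signals satisfy a non-cancellation condition, then even with history-dependent signal structures, a state is ruled out exactly when its cumulative squared Hellinger distance from the truth diverges.

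*JEL classification:* D83, D85

*Keywords:* Social networks; Learning; Information aggregation; Correlated signals

## 1. Introduction

People rarely receive evidence at a steady pace. A farmer learns about a new seed only during the growing season. News about a product is plentiful after its launch and thins out later. A physician learns about a treatment only while she prescribes it. People who talk to one another are also exposed to many of the same events, so their evidence is correlated. This paper asks how much evidence of this kind a society needs in order to find the truth when its members combine opinions by a rule of thumb.

We study the rule of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012), henceforth JMST. In each period, an agent applies Bayes' rule to her private signal and averages the result with her neighbors' beliefs. JMST assume that the network is strongly connected, that every agent gives some weight to her own posterior, and that someone initially considers the truth possible. Their main result (their Proposition 3) is that everyone learns if signal profiles are finitely valued, have full support and are i.i.d. over time, and if each false state can be told apart from the truth by some agent. We maintain their assumptions on the network and the priors, but allow arbitrary signal spaces and signal structures that change from period to period. Each agent's signal structure is assumed to be correct given the past.

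We first show that stationarity is not needed. A false state is ruled out by everyone if one agent has a nonrandom sequence of signal structures under which that state stays a fixed distance away from the truth. Nothing is assumed about the correlation of signals within a period. This already contains the theorem of JMST.

Our main result concerns information that fades or is interrupted. Suppose that each false state is tested by an agent whose nonrandom signal structure bears on a fixed set of at most $M$ false states, with precision at least $\epsilon_t$ in period $t$. Then everyone learns if

$$\sum_t(\epsilon_t\epsilon_{t+1}\cdots\epsilon_{t+M-1})^2=\infty,$$

and no weaker condition on a sequence of small precisions guarantees learning in all such societies. If precision decays like $t^{-\alpha}$, learning is therefore guaranteed exactly when $\alpha\le 1/(2M)$, whereas a Bayesian learns whenever $\alpha\le 1/2$. If signals of a given precision are switched on and off, learning is guaranteed exactly when there are infinitely many runs of $M$ consecutive informative periods. One blank period in every $M$ can stop a society from learning, even though for $M\ge2$ each of its members would learn alone.

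These failures occur because correlated signals push different agents in opposite directions, and averaging then erases the evidence. Our last result shows that when such cancellation is ruled out, the Bayesian threshold is restored, even if signal structures depend on the past. The agents then discard a state if and only if its cumulative squared Hellinger distance from the truth diverges. That sum also gives the order of the exponent at which they discard it.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 compares them with Bayesian learning, and Section 6 concludes. The proofs are in Appendix A.

## 2. Related literature

The rule of JMST adds a stream of private signals to the averaging model of DeGroot (1974), whose aggregation properties are studied by Golub and Jackson (2010). Later work extends the JMST theorem in three main directions. The first is the speed of learning, studied by Jadbabaie et al. (2013) and Kayaalp et al. (2022) through products of i.i.d. random matrices. The second is networks that vary over time, as in Parasnis et al. (2020). The third is other ways of pooling beliefs, including log-linear rules (Nedić et al., 2017; Lalitha et al., 2018), the general class of Molavi et al. (2018), and the heterogeneous rules of Oukaci et al. (2026).

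In these papers an agent's signal structure is the same in every period. The information about a state is then either absent or grows linearly, so the question of how much is needed does not arise. To our knowledge, neither the threshold nor the failures described above have been identified before. We do not extend the results on time-varying networks or other pooling rules.

For a Bayesian, the question is answered by the Hellinger criterion of Kakutani (1948) and its extension to dependent observations by Kabanov et al. (1977). Section 4.4 proves the counterpart of that criterion for the linear rule.

Several ingredients of the proofs are borrowed. The logarithmic Lyapunov function in Lemma 1 is that of JMST; see Epstein et al. (2010) for a single agent. Lemma 2 is a quantitative, nonstationary version of the induction over forecast horizons in JMST and Molavi and Jadbabaie (2011). Their next step, which looks for a long string of signals most likely under the truth, relies on stationarity, and we replace it with a determinant inequality. Lemma 3 is an elementary weak form of the plank theorem of Ball (1991). The array used in Proposition 4 for $M\ge4$ is the Potts matrix familiar from spin models (Jones, 1989).

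## 3. The model

### 3.1. Agents and observations

There are $n\ge2$ agents and a finite set of states $\Theta$. The true state is $\theta^*$, and the other states are called false. Agent $i$ holds belief $\mu_{i,t}\in\Delta\Theta$ in period $t=0,1,\dots$, starting from a nonrandom prior $\mu_{i,0}$. The true probability law is $\mathbb P^*$, and the filtration $(\mathcal F_t)$ records everything that has happened up to period $t$.

Agent $i$'s signals lie in a measurable space $S_i$ with a σ-finite reference measure, against which all integrals over $S_i$ are taken. Her *signal structure* in period $t$ is a family of probability densities $\ell_{i,t}(\cdot|\theta)$, $\theta\in\Theta$, which she knows. The densities may depend on the past, in that they are jointly measurable with respect to $\mathcal F_t$ and the signal. We write $\ell^*_{i,t}=\ell_{i,t}(\cdot|\theta^*)$.

We assume throughout that the next signal $\omega_{i,t+1}$ is $\mathcal F_{t+1}$-measurable and has conditional density $\ell^*_{i,t}$ given $\mathcal F_t$. The joint conditional law of $(\omega_{1,t+1},\dots,\omega_{n,t+1})$ is otherwise unrestricted. An agent's signal structure is *exogenous* if her densities are nonrandom. They may still change with $t$ in any way.

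We measure the information about $\theta$ by the total variation and Hellinger distances,

$$\tau_{i,t}(\theta)=\tfrac12\int\big|\ell_{i,t}(\cdot|\theta)-\ell^*_{i,t}\big|,\qquad h_{i,t}^2(\theta)=\int\Big(\sqrt{\ell_{i,t}(\cdot|\theta)}-\sqrt{\ell^*_{i,t}}\Big)^2 .$$

They satisfy $\tau_{i,t}^2\le h_{i,t}^2\le2$.

### 3.2. Social structure

The network is described by a stochastic matrix $A=(a_{ij})$. For $j\ne i$, agent $j$ is a neighbor of $i$ if $a_{ij}>0$. The entry $a_{ii}$ is the *self-reliance* of agent $i$. The following conditions are those of JMST.

**Assumption 1.**

(a) The network is strongly connected, that is, $A$ is irreducible.

(b) Every self-reliance is positive.

(c) At least one agent has positive prior belief on $\theta^*$.

A state to which every prior gives probability zero keeps probability zero forever. We delete such states from $\Theta$.

### 3.3. Belief updates

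Agent $i$'s forecast of her next signal is $m_{i,t}=\sum_\theta\mu_{i,t}(\theta)\ell_{i,t}(\cdot|\theta)$. Her Bayesian update after signal $s$ is

$$\mathrm{BU}_{i,t}(s)(\theta)=\mu_{i,t}(\theta)\frac{\ell_{i,t}(s|\theta)}{m_{i,t}(s)},$$

with the convention that it equals $\mu_{i,t}$ if $m_{i,t}(s)=0$. Beliefs evolve according to

$$\mu_{i,t+1}=a_{ii}\,\mathrm{BU}_{i,t}(\omega_{i,t+1})+\sum_{j\ne i}a_{ij}\mu_{j,t}. \tag{1}$$

## 4. Social learning

**Definition 1.** Agent $i$ *rules out* $\theta$ on a path if $\mu_{i,t}(\theta)\to0$ along that path. She *learns* if $\mu_{i,t}(\theta^*)\to1$.

### 4.1. Correct one-step-ahead forecasts

Forecasts become accurate regardless of how much information there is. Let $\delta_{i,t}=\int|m_{i,t}-\ell^*_{i,t}|$ be agent $i$'s forecast error.

**Proposition 1.** *Under Assumption 1, $\sum_t\delta_{i,t}^2<\infty$ almost surely for every $i$.*

This follows from the martingale argument of JMST. It does not by itself give learning, because false states on opposite sides of the truth can offset one another in a forecast.

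### 4.2. A steady flow of information

Our first learning result removes stationarity, finiteness and full support from the JMST theorem.

**Proposition 2.** *Suppose that Assumption 1 holds. If some agent $i$ has an exogenous signal structure with $\liminf_t\tau_{i,t}(\theta)>0$, then almost surely all agents rule out $\theta$. If there is such an agent for every false state, then almost surely all agents learn.*

When signal structures are constant over time, the last hypothesis says that no false state is observationally equivalent to the truth for all agents. This is the identification condition of JMST. In Proposition 2, by contrast, the direction in which $\theta$ differs from the truth may change in every period, and the agent's information about other states may come and go.

### 4.3. Fading and intermittent information

We now let the flow of information weaken or stop.

**Definition 2.** Let $T$ be a set of false states and $(\epsilon_t)$ a nonrandom sequence in $[0,1]$. Agent $i$ *tests $T$ with precision $(\epsilon_t)$* if her signal structure is exogenous and, for all $t$,

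$$\tau_{i,t}(\theta)\ge\epsilon_t\ \text{ for }\theta\in T,\qquad \tau_{i,t}(\theta)=0\ \text{ for }\theta\notin T .$$

In the JMST model, every agent tests the set of states that she can distinguish from the truth, with a constant positive precision. The next two propositions are our main result.

**Proposition 3.** *Suppose that Assumption 1 holds, and let $M\ge1$. Suppose that every false state belongs to a set of at most $M$ states that some agent tests with precision $(\epsilon_t)$. If*

$$\sum_{t}(\epsilon_t\epsilon_{t+1}\cdots\epsilon_{t+M-1})^2=\infty, \tag{2}$$

*then almost surely all agents learn.*

**Proposition 4.** *For every $M\ge1$ there is $c_M>0$ with the following property. Let $(\epsilon_t)$ be any sequence in $[0,c_M]$ for which the series in (2) converges. Then there is a society with $M$ false states, $\max\{M,2\}$ agents, binary signals, uniform priors and equal weights $a_{ij}=1/n$ such that:*

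*(i) every agent tests the set of all false states with precision $(\epsilon_t)$;*

*(ii) almost surely, $\lim_t\mu_{i,t}(\theta^*)<1$ for every $i$.*

Thus, for precisions in $[0,c_M]$, condition (2) is necessary and sufficient for learning to be guaranteed in all societies covered by Proposition 3. A particular society may learn with less, as Section 4.4 shows.

To see why $M$ consecutive periods matter, suppose that an agent keeps weight on false states while forecasting correctly. Those states must offset one another in her forecast. Her next signal tilts her belief among them, and part of the tilt survives because she is self-reliant. Her next forecast can be correct only if the states also offset one another under the tilted belief. Each further informative period adds one more linear restriction, and $M$ states cannot satisfy $M$ of them. The resulting forecast error is at least of order $\epsilon_t\cdots\epsilon_{t+M-1}$, and by Proposition 1 the squares of such errors must have a finite sum.

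A blank period breaks this chain, as the following example shows.

**Example 1.** There are two agents, $0$ and $1$, and three states, $\theta^*$, $0$ and $1$. Priors are uniform and all weights equal $1/2$. Under the truth, both agents observe the same fair sign $s=\pm1$ in each period. For even $t$ and $\theta\in\{0,1\}$, let

$$\ell_{i,t}(s|\theta)=\tfrac12\big(1+\tfrac12(-1)^{\theta-i}s\big).$$

For odd $t$, signals are uninformative. After the first signal, the two agents hold beliefs $\frac13(1,1+s/4,1-s/4)$ and $\frac13(1,1-s/4,1+s/4)$. In the following blank period they average these beliefs and return to the uniform prior. The belief in the truth therefore equals $1/3$ forever. Either agent alone would learn exponentially fast.

The next example shows that exogeneity cannot be dropped from Propositions 2 and 3.

**Example 2.** Keep the agents, states, priors, weights and true signals of Example 1. In every period let

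$$\ell_{i,t}(s|\theta)=\tfrac12\Big(1+(-1)^{\theta-i}s\,\frac{\mu_{i,t}(1-\theta)}{2g}\Big),\qquad \theta\in\{0,1\},$$

where $g=1-\mu_{i,t}(\theta^*)$. Both forecasts are exactly correct, so $g=2/3$ in every period. By induction, the two agents' beliefs are mirror images, and $\mu_{i,t+1}(\theta)=g/2\pm\mu_{i,t}(0)\mu_{i,t}(1)/(4g)\ge7g/16$. Hence $\tau_{i,t}(\theta)\ge7/64$ for both agents, both false states and all $t$. Information flows steadily, and yet nobody learns.

### 4.4. Signals that do not cancel

In both examples, one agent's evidence exactly offsets the other's. We now exclude this possibility. For a state $\theta$, let

$$L_{i,t+1}=\frac{\ell_{i,t}(\omega_{i,t+1}|\theta)}{\ell^*_{i,t}(\omega_{i,t+1})}.$$

**Definition 3.** Signals are *non-cancelling* with constant $\kappa\in(0,1]$ if, for all $t$ and $\theta$, the conditional law of $(L_{1,t+1},\dots,L_{n,t+1})$ given $\mathcal F_t$ almost surely satisfies

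$$\operatorname{Var}\Big(\sum_if_i(L_{i,t+1})\Big)\ge\kappa\sum_i\operatorname{Var}f_i(L_{i,t+1})$$

for all bounded nondecreasing functions $f_1,\dots,f_n$.

The condition holds in each of the following cases.

- Signals are independent across agents given the past. Then $\kappa=1$.
- The conditional law of the signal profile is at least $\kappa$ times the product of its marginals. This suffices because a variance is a minimal mean squared deviation. It covers the setting of JMST, where the joint law is constant and strictly positive on a finite set.
- The underlying signals are arbitrarily correlated, but each agent independently misses hers with probability $\kappa\in(0,1)$. To check this, let $L_i^0$ be the underlying likelihood ratio and condition on the underlying signals. The variance of the sum is then at least $\kappa(1-\kappa)\sum_i\mathbb E(f_i(L_i^0)-f_i(1))^2$, which is at least $\kappa\sum_i\operatorname{Var}f_i(L_i)$.

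Let $H_t(\theta)=\sum_{s<t}\sum_ih_{i,s}^2(\theta)$ be the society's cumulative information about $\theta$.

**Proposition 5.** *Suppose that Assumption 1 holds. Signal structures need not be exogenous. For every state $\theta$, the following statements hold almost surely.*

*(i) On the event $\{H_\infty(\theta)<\infty\}$, the beliefs $\mu_{i,t}(\theta)$ converge to a common positive limit.*

*(ii) If signals are non-cancelling with constant $\kappa$, then on the event $\{H_\infty(\theta)=\infty\}$, for all large $t$,*

$$e^{-CH_t(\theta)}\le\max_i\mu_{i,t}(\theta)\le e^{-c\kappa H_t(\theta)},$$

*where $c,C>0$ depend only on $A$.*

*In particular, with non-cancelling signals, the agents learn if and only if $H_\infty(\theta)=\infty$ for every false $\theta$.*

With non-cancelling signals, condition (2) can therefore be replaced by $\sum_t\epsilon_t^2=\infty$. In Examples 1 and 2, an arbitrarily small independent chance of missing a signal restores learning.

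**Example 3.** Suppose that each agent has finitely many experiments and chooses one in each period by any rule, for instance myopically as in Bala and Goyal (1998). Suppose that outcomes are independent across agents given the past and the choices. Under Assumption 1, Proposition 5 shows that beliefs converge to a consensus. Its support consists exactly of the states that agree with the truth on every experiment that some agent performs infinitely often.

## 5. Bayesian learning

A Bayesian who sees agent $i$'s signals rules out $\theta$ whenever $\sum_th_{i,t}^2(\theta)=\infty$ (Kakutani, 1948; Kabanov et al., 1977). In the societies of Proposition 4, each agent would therefore learn alone whenever $\sum_t\epsilon_t^2=\infty$. For $M\ge2$, this includes many sequences that violate (2), and in those cases it is communication that prevents learning.

With independent signals there is no such loss. Consider an observer who has a full-support prior, sees all signals and signal structures, and applies Bayes' rule.

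**Proposition 6.** *Suppose that Assumption 1 holds and that, under every state, signals are independent across agents given the past. Suppose also that for each $i$ and $t$, the densities $\ell_{i,t}(\cdot|\theta)$, $\theta\in\Theta$, vanish on the same set. Then, almost surely, the agents and the observer rule out exactly the same states.*

## 6. Conclusions

A constant flow of information is more than the linear updating rule needs. How much less will do depends on the correlation of signals. When signals cannot cancel, the classical Hellinger condition is necessary and sufficient. When correlation is unrestricted and agents test fixed sets of at most $M$ states, the exact worst-case requirement is (2), which counts only the information that arrives in $M$ consecutive periods.

Three questions remain open. The societies in Proposition 4 have as many agents as false states when $M\ge2$, and the threshold may be lower in smaller societies. We do not know the exact threshold when the set of states that an agent can distinguish changes over time. Finally, Propositions 2 and 3 give no rate of convergence.

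## Appendix A. Proofs

### A.1. Preliminaries

Assumption 1 is in force, and all statements about random quantities hold almost surely. We write $\mathbb E_t$ for $\mathbb E^*[\,\cdot\,|\mathcal F_t]$, and $\mu_t(\theta)$ for the vector $(\mu_{i,t}(\theta))_i$.

Let $v$ be the positive probability vector with $v'A=v'$, and let $\bar\mu_t=\sum_iv_i\mu_{i,t}$. The matrix $A^n$ is strictly positive. Let $a_0>0$ be its smallest entry. Each row of $A^{n+s}$ is an average of rows of $A^n$, so

$$(A^{n+s}\mu_t(\theta))_i\ge a_0\,\bar\mu_t(\theta)\qquad\text{for all }s\ge0. \tag{3}$$

We use three standard facts about adapted sequences (Shiryaev, 1996, Section VII.5; Robbins and Siegmund, 1971). By localization, they require no unconditional integrability.

**(M1)** Suppose that $\mathbb E_t\xi_{t+1}^2\le B_t<\infty$, with $B_t$ being $\mathcal F_t$-measurable. Then $\sum_{s<t}(\xi_{s+1}-\mathbb E_s\xi_{s+1})$ converges on $\{\sum_sB_s<\infty\}$, and it is $o(\sum_{s<t}B_s)$ on the complement.

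**(M2)** If $\xi_t\ge0$, then $\sum_t\mathbb E_t\xi_{t+1}<\infty$ implies $\sum_t\xi_t<\infty$. The converse holds if the $\xi_t$ are bounded by a constant.

**(M3)** If $V_t,B_t\ge0$ are finite and $\mathbb E_tV_{t+1}\le V_t-B_t$, then $V_t$ converges to a finite limit and $\sum_tB_t<\infty$.

Applying Jensen's inequality and (M2) $k$ times gives the following consequence.

**(M4)** If $(\xi_t)$ is bounded by a constant and square-summable, then so is $(\mathbb E_t|\xi_{t+k}|)_t$ for each fixed $k$.

### A.2. Proof of Proposition 1

Since $\ell^*_{i,t}(\omega_{i,t+1})>0$, a Bayesian update keeps a positive belief in $\theta^*$ positive. Hence $\mu_{i,t}(\theta^*)>0$ for all $i$ and all $t\ge n$. For such $t$, define

$$\rho_{i,t+1}=\frac{\ell^*_{i,t}(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})},\qquad\eta_{i,t+1}=\log\rho_{i,t+1},\qquad D_{i,t}=\mathbb E_t\eta_{i,t+1}.$$

Let $K_t=1/\min_i\mu_{i,t}(\theta^*)$. Then $\rho_{i,t+1}\le K_t$ and $\mathbb E_t[1/\rho_{i,t+1}]\le1$. So $D_{i,t}$ is finite, and it equals the relative entropy of $\ell^*_{i,t}$ with respect to $m_{i,t}$.

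**Lemma 1.** *The sequence $V_t=-\sum_iv_i\log\mu_{i,t}(\theta^*)$ converges to a finite limit, and $K=\sup_{t\ge n}K_t$ is finite. The series $\sum_tD_{i,t}$ and $\sum_t\eta_{i,t+1}^2$ converge. So does $\sum_tp_t\eta_{i,t+1}$, for any adapted sequence $p_t\in[0,1]$.*

**Proof.** By (1) and concavity of the logarithm,

$$\log\mu_{i,t+1}(\theta^*)\ge\sum_ja_{ij}\log\mu_{j,t}(\theta^*)+a_{ii}\eta_{i,t+1}.$$

Thus $\mathbb E_tV_{t+1}\le V_t-\sum_iv_ia_{ii}D_{i,t}$. By (M3), $V_t$ converges and $\sum_tD_{i,t}<\infty$. Boundedness of $V_t$ gives $K<\infty$.

For $\eta\le\log K_t$, Taylor's theorem gives $e^{-\eta}-1+\eta\ge\eta^2/(2K_t)$. Taking expectations yields $\mathbb E_t\eta_{i,t+1}^2\le2K_tD_{i,t}$, which is summable. The last two claims follow from (M2) and (M1). □

Pinsker's inequality gives $\delta_{i,t}^2\le2D_{i,t}$, which proves Proposition 1. □

### A.3. Three auxiliary lemmas

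Fix an agent $i$ with an exogenous signal structure. Given nonrandom measurable functions $f_t:S_i\to[-\frac12,\frac12]$, define the nonrandom numbers

$$d_t(\theta)=\int f_t\,\big(\ell_{i,t}(\cdot|\theta)-\ell^*_{i,t}\big),$$

so that $|d_t(\theta)|\le\tau_{i,t}(\theta)\le1$. For $s\ge0$ and $k\ge1$, let

$$Q_t(s,k)=\sum_\theta(A^s\mu_t(\theta))_i\;d_{t+s}(\theta)\cdots d_{t+s+k-1}(\theta).$$

**Lemma 2.** *For all $s$ and $k$, $\sum_tQ_t(s,k)^2<\infty$.*

**Proof.** We first take $s=0$ and use induction on $k$. For $k=1$ we have $Q_t(0,1)=\int f_t(m_{i,t}-\ell^*_{i,t})$. This is at most $\delta_{i,t}$ in absolute value, so Proposition 1 applies.

For the induction step, let $F=d_{t+1}\cdots d_{t+k}$. By (1), $Q_{t+1}(0,k)=\phi(\omega_{i,t+1})$, where

$$\phi(x)=a_{ii}\sum_\theta F(\theta)\,\mathrm{BU}_{i,t}(x)(\theta)+\sum_{j\neq i}a_{ij}\sum_\theta F(\theta)\mu_{j,t}(\theta).$$

The second term does not depend on $x$, and $|\phi|\le1$.

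Let $\tilde f=f_t-\int f_tm_{i,t}$. Then $|\tilde f|\le1$, $\int\tilde fm_{i,t}=0$, and $\int\tilde f\,\ell_{i,t}(\cdot|\theta)=d_t(\theta)-Q_t(0,1)$. Since $m_{i,t}(x)\mathrm{BU}_{i,t}(x)(\theta)=\mu_{i,t}(\theta)\ell_{i,t}(x|\theta)$, we obtain

$$\int\tilde f\phi\,m_{i,t}=a_{ii}\Big(Q_t(0,k+1)-Q_t(0,1)\sum_\theta\mu_{i,t}(\theta)F(\theta)\Big).$$

The left side is at most $\int|\phi|\ell^*_{i,t}+\delta_{i,t}$ in absolute value. Therefore

$$a_{ii}|Q_t(0,k+1)|\le\mathbb E_t|Q_{t+1}(0,k)|+2\delta_{i,t}.$$

The right side is square-summable by the induction hypothesis, (M4) and Proposition 1.

Now let $s\ge1$. For every agent $j$, $\int\mathrm{BU}_{j,t}(\cdot)(\theta)\,m_{j,t}=\mu_{j,t}(\theta)$. Hence $|\mathbb E_t\mu_{j,t+1}(\theta)-(A\mu_t(\theta))_j|\le\delta_{j,t}$. Iterating gives

$$\|\mathbb E_t\mu_{t+s}(\theta)-A^s\mu_t(\theta)\|_\infty\le\sum_{r<s}\mathbb E_t\max_j\delta_{j,t+r}.$$

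Because the $d_t$ are nonrandom, $Q_t(s,k)$ differs from $\mathbb E_tQ_{t+s}(0,k)$ by at most $|\Theta|$ times this bound. Both $\mathbb E_tQ_{t+s}(0,k)$ and the bound are square-summable by (M4). □

**Lemma 3.** *Let $N=|\Theta|$. The functions $f_t$ can be chosen so that $|d_t(\theta)|\ge\tau_{i,t}(\theta)/(2N^2)$ for all $t$ and $\theta$.*

**Proof.** Fix $t$ and let $g_\theta=\ell_{i,t}(\cdot|\theta)-\ell^*_{i,t}$. Take $f_t=\frac1{2N}\sum_\theta u_\theta\operatorname{sign}(g_\theta)$, with the $u_\theta$ independent and uniform on $[-1,1]$. Then $d_t(\theta)$ equals $u_\theta\tau_{i,t}(\theta)/N$ plus a term independent of $u_\theta$. The desired inequality for $\theta$ therefore fails with probability at most $1/(2N)$. So some value of $u$ satisfies all $N$ inequalities. □

From now on the $f_t$ are chosen in this way. The next lemma is deterministic.

**Lemma 4.** *Let $T$ be a nonempty set with at most $M$ elements, and let $\nu_0,\dots,\nu_{M-1}$ be probability vectors on $T$. Let $x_0,\dots,x_{M-1}$ be real functions on $T$ with $|x_q(\theta)|\ge e_q$ for all $\theta$, where $e_q\in(0,1]$. Then there are $0\le s<r\le M$ such that*

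$$\Big|\sum_{\theta\in T}\nu_s(\theta)x_s(\theta)\cdots x_{r-1}(\theta)\Big|\ge\frac{e_0\cdots e_{M-1}}{(M+1)!}.$$

**Proof.** Let $\nu_M$ be any probability vector on $T$. Put $P_0=1$ and $P_r=x_0\cdots x_{r-1}$, and define the $(M+1)\times(M+1)$ matrix

$$W_{rs}=\sum_{\theta\in T}P_r(\theta)\,\frac{\nu_s(\theta)}{P_s(\theta)},\qquad0\le r,s\le M.$$

Its rank is at most $|T|\le M$, so $\det W=0$. Its diagonal entries equal $1$. Above the diagonal, $|W_{rs}|\le1/(e_r\cdots e_{s-1})$. The entries below the diagonal are the sums in the statement. Let $\gamma$ be the largest of their absolute values, and let $e=e_0\cdots e_{M-1}$.

Consider a permutation $\sigma$ other than the identity, and let $m\ge1$ be the number of $r$ with $\sigma(r)<r$. For each $q$,

$$\#\{r:r\le q<\sigma(r)\}=\#\{r:\sigma(r)\le q<r\}\le m.$$

So each factor $1/e_q$ occurs at most $m$ times in the bounds for the entries above the diagonal, and $\prod_r|W_{r\sigma(r)}|\le(\gamma/e)^m$. If $\gamma/e<1/(M+1)!$, these terms sum to less than $1$. The identity contributes $1$, so $\det W\neq0$, a contradiction. □

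### A.4. Proof of Proposition 2

We need a version of Lemma 4 in which the functions may vanish at all states but one.

**Lemma 5.** *Let $N=|\Theta|$, $R=N^N$ and $c\in(0,1]$, and fix $\theta_0\in\Theta$. There is $c'>0$ with the following property. For $0\le s<R$, let $\nu_s:\Theta\to[0,1]$ and $x_s:\Theta\to[-1,1]$ satisfy $\nu_s(\theta_0)\ge c$ and $|x_s(\theta_0)|\ge c$. Then*

$$\max_{0\le s<r\le R}\Big|\sum_\theta\nu_s(\theta)x_s(\theta)\cdots x_{r-1}(\theta)\Big|\ge c'.$$

**Proof.** By compactness, it suffices to show that the sums cannot all vanish. Suppose that they do. Call a state *live* on an interval of indices if $x_s(\theta)\ne0$ throughout the interval. The state $\theta_0$ is live on every interval. We show by downward induction on $j=N,\dots,1$ that no interval of length $N^{N+1-j}$ has $j$ or more live states. The case $j=1$ is then a contradiction.

Suppose that an interval of length $N^{N+1-j}$ has a set $T$ of at least $j$ live states. Split it into $N$ consecutive blocks of length $N^{N-j}$. No block has $j+1$ or more live states. This is trivial if $j=N$, and it is the induction hypothesis otherwise. So the set of live states of each block is exactly $T$. The product of the $x_s$ over a block is therefore nonzero on $T$ and zero off $T$.

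Apply Lemma 4 with $M=N$ to these block products. As weights, use the $\nu_s$ at the first index of each block, restricted to $T$ and normalized. This is possible because $\theta_0\in T$. The lemma yields a nonzero sum over a union of consecutive blocks, contrary to our supposition. □

Let $\theta_0$ and $i$ be the state and the agent in Proposition 2. By Lemma 3, $|d_t(\theta_0)|$ is bounded away from zero for large $t$. Fix $\varepsilon>0$ and consider a large $t$ with $\bar\mu_t(\theta_0)\ge\varepsilon$. By (3), Lemma 5 applies to $\nu_s(\theta)=(A^{n+s}\mu_t(\theta))_i$ and $x_s=d_{t+n+s}$, with a constant $c$ independent of $t$. Hence

$$\max_{s<R,\;k\le R}|Q_t(n+s,k)|\ge c'.$$

By Lemma 2, this can happen for only finitely many $t$. Thus $\bar\mu_t(\theta_0)\to0$, and all agents rule out $\theta_0$ because $v$ is positive. The second statement follows because $\Theta$ is finite. □

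### A.5. Proof of Proposition 3

Write $\pi_t=\epsilon_t\cdots\epsilon_{t+M-1}$. Let agent $i$ test a nonempty set $T$, with $|T|\le M$. By Lemma 3, $|d_t|\ge\epsilon_t/(2N^2)$ on $T$. Also $d_t=0$ off $T$.

Fix $t$ with $\pi_{t+n}\bar\mu_t(T)>0$. Apply Lemma 4 with $x_s=d_{t+n+s}$, and with $\nu_s$ proportional to the restriction of $(A^{n+s}\mu_t(\cdot))_i$ to $T$. By (3), the normalizing masses are at least $a_0\bar\mu_t(T)$. Therefore

$$\max_{s<M,\;k\le M}|Q_t(n+s,k)|\ge\frac{a_0}{(2N^2)^M(M+1)!}\;\pi_{t+n}\,\bar\mu_t(T).$$

This inequality is trivial for all other $t$. Lemma 2 now gives $\sum_t\pi_{t+n}^2\bar\mu_t(T)^2<\infty$.

Finitely many such sets $T$ cover the false states, so

$$\sum_t\pi_{t+n}^2\big(1-\bar\mu_t(\theta^*)\big)^2<\infty.$$

By (2), $\bar\mu_t(\theta^*)\to1$ along a subsequence. Along that subsequence, $V_t\to0$. Since $V_t$ converges by Lemma 1, its limit is zero, and so $\mu_{i,t}(\theta^*)\to1$ for every $i$. □

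### A.6. Proof of Proposition 4

In all of the constructions, every agent observes the same sign $\omega_t=\pm1$ under the truth, and these signs are fair and independent over time. The joint law of signals under a false state plays no role.

For $M=1$, take $c_1=1/4$ and two agents with $\ell_{i,t}(s|\theta)=\frac12(1+2\epsilon_ts)$ at the false state. Then $\tau_{i,t}(\theta)=\epsilon_t$ and $h_{i,t}^2(\theta)\le4\epsilon_t^2$. The claim follows from Proposition 5(i), whose proof does not use this section.

Now let $M\ge2$. Label both the agents and the false states by $\mathbb Z_M$.

*Step 1: the signal structures.* We construct a periodic sequence of functions $w_t:\mathbb Z_M\to\mathbb R\setminus\{0\}$ such that

$$\sum_\theta w_t(\theta)\cdots w_{t+k-1}(\theta)=0\qquad\text{for all }t\text{ and }1\le k<M. \tag{4}$$

For $M=2$, take $w_t=(1,-1)$. For $M=3$, alternate between $(1,2,-3)$ and $(-5,4,1)$. For $M\ge4$, let $x$ be a real solution of $x+1/x=2-M$. Put $P_t(\theta)=x$ if $\theta\equiv t\pmod M$ and $P_t(\theta)=1$ otherwise, and let $w_t=P_{t+1}/P_t$. The sum in (4) then equals $x+1/x+M-2=0$.

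Multiply all the $w_t$ by one constant so that $|w_t(\theta)|\ge2$. Let $\bar w=\max_{t,\theta}|w_t(\theta)|$ and $c_M=1/(5\bar w)$. Write $u_t=\epsilon_tw_t$, so that $|u_t|\le1/5$, and define

$$\ell_{i,t}(s|\theta)=\tfrac12\big(1+s\,u_t(\theta-i)\big),\qquad\theta\in\mathbb Z_M.$$

Then $\tau_{i,t}(\theta)=|u_t(\theta-i)|/2\ge\epsilon_t$, which proves (i).

*Step 2: the dynamics.* By symmetry and induction, $\mu_{i,t}(\theta)=y_t(\theta-i)$ for false $\theta$, where $y_t$ is agent $0$'s belief on the false states. Let

$$g_t=\sum_\theta y_t(\theta),\qquad b_t=\sum_\theta y_t(\theta)u_t(\theta).$$

Then $\mu_{i,t}(\theta^*)=1-g_t$ for every $i$, and $|b_t|\le g_t/5$. The agents' average belief in each false state is $g_t/M$. So (1) becomes

$$y_{t+1}(\theta)=\frac{g_t}M+\frac{\omega_{t+1}}{M(1+\omega_{t+1}b_t)}\,y_t(\theta)\big(u_t(\theta)-b_t\big). \tag{5}$$

Summing over $\theta$ gives $g_{t+1}=g_t(1+\xi_{t+1})$, where

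$$\xi_{t+1}=\frac{(1-g_t)b_t}{g_t}\cdot\frac{\omega_{t+1}}{M(1+\omega_{t+1}b_t)}.$$

Since $M(1+\omega_{t+1}b_t)\ge8/5$, we have $|\xi_{t+1}|\le\frac58|b_t|/g_t\le\frac18$. Also, $\mathbb E_t[\omega_{t+1}/(1+\omega_{t+1}b_t)]=-b_t/(1-b_t^2)$, so $|\mathbb E_t\xi_{t+1}|\le(b_t/g_t)^2$.

*Step 3: the forecast errors.* For $k\ge1$, let

$$b_t^{(k)}=\sum_\theta y_t(\theta)u_t(\theta)\cdots u_{t+k-1}(\theta),\qquad\Gamma_t=\max_{1\le k<M}\frac{|b_t^{(k)}|}{g_t}.$$

Thus $b_t^{(1)}=b_t$. With $\pi_t=\epsilon_t\cdots\epsilon_{t+M-1}$, we have $|b_t^{(M)}|\le g_t\bar w^M\pi_t$.

For $1\le k<M$, multiply (5) by $u_{t+1}(\theta)\cdots u_{t+k}(\theta)$ and sum over $\theta$. The first term vanishes by (4), and so

$$|b_{t+1}^{(k)}|\le\tfrac58\big(|b_t^{(k+1)}|+\tfrac15|b_t|\big).$$

Dividing by $g_{t+1}\ge\frac78g_t$ gives

$$\Gamma_{t+1}\le\tfrac67\,\Gamma_t+\bar w^M\pi_t.$$

Since $(\pi_t)$ is square-summable, so is $(\Gamma_t)$.

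By Step 2, $|\xi_{t+1}|\le\Gamma_t$ and $|\mathbb E_t\xi_{t+1}|\le\Gamma_t^2$. Hence $\sum_t\xi_t^2<\infty$, and $\sum_t\xi_t$ converges by (M1). It follows that $g_t=g_0\prod_{s\le t}(1+\xi_s)$ converges to a positive limit. This proves (ii). □

### A.7. Proof of Proposition 5

Fix $\theta$. In this section, $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line. Let $\beta=1-\max_ia_{ii}$. This is positive because $n\ge2$ and $A$ is irreducible.

Write $\bar y_t=\bar\mu_t(\theta)$. By (1), $\bar y_{t+1}\ge\sum_jv_j(1-a_{jj})\mu_{j,t}(\theta)\ge\beta\bar y_t$, so $\bar y_t>0$ for all $t$. For $t\ge n$, define

$$z_t=\frac{\mu_t(\theta)}{\bar y_t},\qquad p_i=v_ia_{ii}z_{i,t},\qquad X_i=p_i(L_{i,t+1}-1),\qquad X=\sum_iX_i.$$

We omit time subscripts within a single period. Note that $v'z_t=1$, that $\sum_ip_i\le1-\beta$, and that $X\ge-(1-\beta)$.

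Let $\sigma_i=1-\mathbb E_tL_i\ge0$, so that $h_i^2=\mathbb E_t(\sqrt{L_i}-1)^2+\sigma_i$. With $\psi(u)=\min\{u^2,|u|\}$, put

$$G_t=-\mathbb E_t\log(1+X),\qquad J_t=\sum_i\big(\mathbb E_t\psi(X_i)+p_i\sigma_i\big).$$

**Lemma 6.** *We have*

$$0\le G_t\le CJ_t,\qquad\mathbb E_t\log^2(1+X)\le CJ_t,\qquad\sum_ip_i^2h_i^2\le J_t\le9\sum_ih_i^2.$$

*If signals are non-cancelling with constant $\kappa$, then also $G_t\ge c\kappa J_t$.*

**Proof.** For $u\ge-(1-\beta)$, we have $c\psi(u)\le u-\log(1+u)\le C\psi(u)$ and $\log^2(1+u)\le C\psi(u)$. Moreover, $\psi(X)\le n^2\sum_i\psi(X_i)$ and

$$G_t=\mathbb E_t[X-\log(1+X)]+\sum_ip_i\sigma_i. \tag{6}$$

These facts give the first two claims. The third follows from $p^2\psi(u)\le\psi(pu)\le\psi(u)$ for $p\in[0,1]$, together with $(\sqrt L-1)^2\le\psi(L-1)\le9(\sqrt L-1)^2$ for $L\ge0$.

For the last claim, let $Y_i=\min\{X_i,2\}$, which is a bounded nondecreasing function of $L_i$. If $X_i>2$, then $X\ge X_i-1>1$, and hence $X_i\le2\psi(X)$.

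The sum $\sum_iY_i$ is at most $2n$ in absolute value, and it equals $X$ unless $\psi(X)>1$. So $(\sum_iY_i)^2\le4n^2\psi(X)$. Non-cancellation then gives

$$\sum_i\operatorname{Var}_tY_i\le\frac{4n^2}{\kappa}\,\mathbb E_t\psi(X).$$

Next, $|\mathbb E_tY_i|\le p_i\sigma_i+2\mathbb E_t\psi(X)$ and $|Y_i|\le2$. Since $\psi(X_i)\le Y_i^2+X_i\mathbf 1_{\{X_i>2\}}$, we get

$$\mathbb E_t\psi(X_i)\le\operatorname{Var}_tY_i+2p_i\sigma_i+6\,\mathbb E_t\psi(X).$$

Summing over $i$ and using (6) gives $J_t\le CG_t/\kappa$. □

Let $\Lambda_t=\sum_{s=n}^{t-1}J_s$. Call a sequence *negligible* if it converges to a finite limit on $\{\Lambda_\infty<\infty\}$ and is $o(\Lambda_t)$ on $\{\Lambda_\infty=\infty\}$. We write $\mathcal R_t$ for any negligible sequence.

Let $\Phi_{t+1}=\min\{1,\sum_iX_i^2\}$. Then $\mathbb E_t\Phi_{t+1}^2\le\mathbb E_t\Phi_{t+1}\le J_t$. By (M1),

$$\sum_{s=n}^{t-1}\Phi_{s+1}\le\Lambda_t+\mathcal R_t. \tag{7}$$

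**Lemma 7.** *We have*

$$\log\bar y_t=-\sum_{s=n}^{t-1}G_s+\mathcal R_t\qquad\text{and}\qquad\sum_{s=n}^{t}\|z_s-\mathbf 1\|^2\le C\Lambda_t+\mathcal R_t.$$

**Proof.** Let $q_i=p_iL_i/(1+X)$, so that $q_i\ge0$ and $\sum_iq_i\le1$. By (1),

$$\frac{\bar y_{t+1}}{\bar y_t}=1+\sum_ip_i(L_i\rho_i-1)=(1+X)\Big(1+\sum_iq_i(\rho_i-1)\Big).$$

By Lemma 6 and (M1), the partial sums of $\log(1+X)$ equal $-\sum_sG_s+\mathcal R_t$.

Let $\Delta$ be the logarithm of the second factor. Concavity of the logarithm and the bound $\rho_i\le K$ give

$$\sum_iq_i\eta_i\le\Delta\le\sum_iq_i(\rho_i-1)\le\sum_iq_i\eta_i+\frac K2\sum_i\eta_i^2.$$

By Lemma 1, the series over time of $p_i\eta_i$ and of $\eta_i^2$ converge. It remains to handle $(q_i-p_i)\eta_i$.

We have $|q_i-p_i|\le1$ and $q_i-p_i=(X_i-p_iX)/(1+X)$. Hence $(q_i-p_i)^2\le C\Phi_{t+1}$. By the Cauchy–Schwarz inequality, (7) and Lemma 1, the partial sums of $|q_i-p_i||\eta_i|$ are bounded on $\{\Lambda_\infty<\infty\}$ and are $O(\sqrt{\Lambda_t})$ otherwise. So the partial sums of $\Delta$ are negligible, which proves the first claim.

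For the second claim, write (1) as $\mu_{t+1}(\theta)=A\mu_t(\theta)+\bar y_t\,r$, where

$$r_i=\frac{X_i+(X_i+p_i)(\rho_i-1)}{v_i}.$$

Then

$$\zeta_{t+1}:=z_{t+1}-Az_t=\frac{r-(v'r)Az_t}{1+v'r}.$$

The denominator equals $\bar y_{t+1}/\bar y_t\ge\beta$, and the vectors $z_t$ are bounded. Hence $\|\zeta_{t+1}\|\le C\min\{1,\|r\|\}$. We also have $|\rho_i-1|\le K|\eta_i|$. Treating the cases $\Phi_{t+1}=1$ and $\Phi_{t+1}<1$ separately gives

$$\|\zeta_{t+1}\|^2\le C\Phi_{t+1}+CK^2\sum_i\eta_i^2.$$

Finally, $z_{t+1}-\mathbf 1=A(z_t-\mathbf 1)+\zeta_{t+1}$, and all the vectors involved are orthogonal to $v$. Since $A$ is primitive, its powers decay geometrically on that subspace. Young's convolution inequality gives

$$\sum_{s=n}^t\|z_s-\mathbf 1\|^2\le C+C\sum_{s=n+1}^t\|\zeta_s\|^2.$$

The claim follows from (7) and Lemma 1. □

We can now compare $\Lambda_t$ with $H_t=H_t(\theta)$. If $z_{i,t}\ge1/2$, then $p_i\ge v_ia_{ii}/2$. Otherwise, $h_i^2\le2\le8(z_{i,t}-1)^2$. In either case,

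$$h_i^2\le Cp_i^2h_i^2+8(z_{i,t}-1)^2.$$

Lemmas 6 and 7 therefore give

$$\Lambda_t/9\le H_t\le C\Lambda_t+\mathcal R_t. \tag{8}$$

In particular, $H_\infty$ is finite if and only if $\Lambda_\infty$ is.

If $H_\infty<\infty$, then $\sum_sG_s\le C\Lambda_\infty<\infty$. By Lemma 7, $\log\bar y_t$ converges to a finite limit and $z_t\to\mathbf 1$. This proves (i).

If $H_\infty=\infty$ and signals are non-cancelling, Lemmas 6 and 7 give

$$(c\kappa-o(1))\Lambda_t\le-\log\bar y_t\le(C+o(1))\Lambda_t.$$

Part (ii) follows from (8) and the inequalities $\bar y_t\le\max_i\mu_{i,t}(\theta)\le\bar y_t/\min_iv_i$. □

### A.8. Proof of Proposition 6

Fix $\theta$. The observer's odds of $\theta$ against $\theta^*$ equal her prior odds times $\prod_iZ_{i,t}$, where $Z_{i,t}=\prod_{s\le t}L_{i,s}$. We recall the classical argument for the limit of $Z_{i,t}$.

Let $\xi_{t+1}=\sqrt{L_{i,t+1}}-1$. Then $\mathbb E_t\xi_{t+1}=-h_{i,t}^2/2$ and $\mathbb E_t\xi_{t+1}^2\le h_{i,t}^2$. If $\sum_th_{i,t}^2=\infty$, then (M1) gives $\log Z_{i,t}\le2\sum_{s\le t}\xi_s\to-\infty$. Otherwise, (M1) and (M2) show that $\sum_t\xi_t$ and $\sum_t\xi_t^2$ converge. Since the densities have a common support, $\xi_t>-1$ for all $t$, and so $Z_{i,t}$ has a positive finite limit.

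All the observer's odds against $\theta^*$ thus have finite limits, and she rules out $\theta$ exactly on the event $\{H_\infty(\theta)=\infty\}$. Conditionally independent signals are non-cancelling, so by Proposition 5 the agents do the same. □
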